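\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf Mixtures of Powers as Limit Laws\\ in the Winner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}
Let $A_n$ be the index of the largest of the first $n$ terms of a sequence of independent continuous random variables. For asymptotically proportional tails with regular coefficients, Davydov and Rotar showed that a limiting distribution function of $A_n/n$ must be a power $x^\rho$. We allow each variable its own tail exponent from a compact set $\Gamma\subset(0,\infty)$ and find all limit laws: apart from the unit masses at $0$ and $1$, they are exactly the mixtures of powers over dilates of $\Gamma$. We also treat normal variables. Among distribution functions that are $O(x^\varepsilon)$ at zero for some $\varepsilon>0$, the limits are exactly the mixtures of powers, provided that the means vanish or the standard deviations satisfy $\sigma_i\le i^{o(1)}$. An example shows that this bound cannot be replaced by any positive power of $i$.
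\end{quote}

\noindent Keywords: limit theorem, argmaximum, normal distribution, completely monotone function.

\section{Introduction}

Consider independent random variables (r.v.'s) $X_1,X_2,\dots$ with continuous distribution functions (d.f.'s) $F_i$, and set
\[
M_n=\max_{i\le n}X_i,\qquad A_n=\arg\max_{i\le n}X_i,\qquad p_{in}=P(A_n=i).
\]
We think of $X_i$ as the score of player $i$ and of $A_n$ as the winner. If $A_n/n$ converges in law, the d.f.\ $F$ of the limit will be called the \emph{limiting d.f.} Our question is which $F$ can occur. Write
\[
\nu_i(x)=-\ln F_i(x),\qquad V_n(x)=\sum_{i\le n}\nu_i(x).
\]

Davydov and Rotar \cite{DR1} studied proportional tails, $\nu_i(x)\sim c_ir(x)$ uniformly in $i$. Under mild further conditions, they proved that $p_{in}\sim c_i/(c_1+\dots+c_n)$ and that the only limiting d.f.'s are $x^\rho$, $0\le\rho\le\infty$. Their paper \cite{DR2} deals with triangular arrays, again with proportional tails. Beyond proportional tails, the closest work we know is by Zhang, Miao and Mao \cite{ZMM}. They found the limiting winning probabilities of finitely many groups of centered normal r.v.'s, each group having a fixed variance.

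For the maxima themselves, see Weissman \cite{W} and Pancheva \cite{P} on limiting extremal processes, and \cite{EKS} on non-identically distributed normal vectors. These works concern convergence of normalized maxima. We assume no such convergence.

As a \emph{basic example}, take the family
\[
F_i(x)=\exp\{-c_i x^{-\gamma_i}\},\qquad x>0.
\]
For equal $\gamma_i$'s it is covered by \cite{DR1}. With two different exponents one already gets limits of the form $\alpha x+(1-\alpha)x^2$; see Section \ref{growth}. Let us call $F$ a \emph{power mixture} if
\begin{equation}\label{mix}
F(x)=\int_{[0,\infty]}x^\rho\,\pi(d\rho),\qquad 0<x<1,
\end{equation}
for a probability measure $\pi$, where $x^\infty=0$.

Our aim is to prove that, for this family and for normal r.v.'s, under the conditions of Section \ref{main}, power mixtures are exactly what replaces powers. The harder half is that nothing else appears. Since the parameters may oscillate arbitrarily, the maxima need not have a non-degenerate limit under any normalization, and the regular variation argument of \cite{DR1} is not available. We use recurrence and analyticity instead.

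\section{Main Results}\label{main}

\subsection{A theorem for varying exponents}

Fix a non-empty compact set $\Gamma\subset(0,\infty)$ and a positive, continuous, non-increasing function $r$ on $(0,\infty)$ with $r(0+)=\infty$, $r(\infty)=0$. We impose two conditions on positive r.v.'s $X_i$.
\begin{enumerate}
\item For some $c_i>0$ and $\gamma_i\in\Gamma$,
\begin{equation}\label{c1}
\nu_i(x)=c_i\,r(x)^{\gamma_i}(1+\delta_i(x)),\qquad \sup_i|\delta_i(x)|\to0\ \text{ as }x\to\infty .
\end{equation}
\item The coefficients satisfy
\begin{equation}\label{c2}
\sum_{i=1}^\infty c_i=\infty .
\end{equation}
\end{enumerate}

\begin{Theorem}\label{t1}
{\bf (A)} Suppose (\ref{c1}) and (\ref{c2}) hold and $A_n/n$ converges in law. Then the limit is the unit mass at $0$, the unit mass at $1$, or a power mixture with $\pi(c\Gamma)=1$ for some $c>0$.

{\bf (B)} Each of these laws is the limit for some sequence satisfying (\ref{c1}) and (\ref{c2}) with $\delta_i\equiv0$.
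\end{Theorem}

For $\Gamma=\{1\}$ we obtain the class found in \cite{DR1}, and every larger $\Gamma$ gives more. For $\Gamma=[1,K]$, the ratio of the largest to the smallest power in the mixture can reach $K$ but cannot exceed it.

\subsection{A theorem for normal variables}

Now let $X_i$ be normal with mean $a_i$ and standard deviation $\sigma_i>0$. We consider d.f.'s on $[0,1]$ such that
\begin{equation}\label{hold}
F(x)=O(x^\varepsilon)\ \text{ as }x\downarrow0,\ \text{ for some }\varepsilon>0,
\end{equation}
and the growth condition
\begin{equation}\label{sub}
\limsup_{i\to\infty}\frac{\ln\sigma_i}{\ln i}\le0 .
\end{equation}

\begin{Theorem}\label{t2}
Let $F$ satisfy (\ref{hold}).

{\bf (A)} Suppose $F$ is the limiting d.f.\ for a sequence of independent normal r.v.'s, and either (\ref{sub}) holds or all $a_i=0$. Then $F$ is a power mixture.

{\bf (B)} If $F$ is a power mixture, then it is the limiting d.f.\ for a sequence of independent normal r.v.'s with all $\sigma_i=1$, and also for one with all $a_i=0$.
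\end{Theorem}

\begin{Corollary}\label{cor}
For independent normal r.v.'s that satisfy (\ref{sub}) or are centered, a limit law of $A_n/n$ with a bounded density has a non-decreasing density.
\end{Corollary}

\pf Here $F(x)\le Cx$, so (\ref{mix}) holds. The same bound forces $\pi([0,1))=0$, and hence $F$ is convex. \eop

In Section \ref{growth} we show that Theorem \ref{t2}(A) fails if the $0$ in (\ref{sub}) is replaced by any positive number.

\section{Proofs}

\subsection{The basic formula and its limit form}

We start from the formula of \cite[Section 3.1]{DR1}: if $V_n(x_n(v))=v$, then
\begin{equation}\label{basic}
p_{in}=E\nu_i(M_n)=\int_0^\infty\nu_i(x_n(v))e^{-v}dv .
\end{equation}
Limits of maxima may have an atom at their left endpoint, so we need the following version.

\begin{Lemma}\label{l1}
Let $U_n$ and $W_n$ be independent with continuous d.f.'s, and let $U_n\Rightarrow N'$, $U_n\vee W_n\Rightarrow N$, where $N'$ and $N$ are finite. Let $\ell\ge-\infty$ be the left endpoint of the law of $N'$, and suppose $L(x)=-\ln P(N'\le x)$ is continuous on $(\ell,\infty)$. Then each limit point $g$ of $P(U_n>W_n)$ satisfies
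\begin{align}
0&\le g-EL(N\vee x)\le P(N\le x),\qquad x>\ell,\label{tr}\\
0&\le g-EL(N)\le P(N\le\ell).\label{untr}
\end{align}
\end{Lemma}

\pf Let $L_n(y)=-\ln P(U_n\le y)$. For $x>\ell$ and large $n$, Fubini's theorem gives
\[
P(U_n>W_n\vee x)=-\int_x^\infty P(U_n\vee W_n\le y)\,dL_n(y)=EL_n(U_n\vee W_n\vee x).
\]
On the rest of the event $\{U_n>W_n\}$ we have $U_n\vee W_n\le x$. Since $L_n\to L$ uniformly on $[x,\infty)$, we get (\ref{tr}). As $N\ge\ell$, letting $x\downarrow\ell$ gives (\ref{untr}) by monotone convergence. \eop

\begin{Lemma}\label{l2}
Every limiting d.f.\ is continuous on $(0,1)$.
\end{Lemma}

\pf Suppose there is an atom of mass $w$ at $x\in(0,1)$. Take $y\in(x,1)$ and $n'=\lfloor ny/x\rfloor$. Since $p_{in}$ is non-increasing in $n$, for $0<t<1-y$,
\[
P(|A_n/n-y|\le t)\ge P(|A_{n'}/n-y|\le t)\ge w-o(1).
\]
So every $y\in(x,1)$ is an atom of mass at least $w$, which is impossible. \eop

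We will also use two standard properties of $\nu=-\ln\Phi$, where $\Phi$ is the standard normal d.f.:
\begin{equation}\label{mills}
\frac{\nu(z+y/z)}{\nu(z)}\le2e^{-y}\quad(z>0,\ y\ge0),\qquad
\lim_{z\to\infty}\frac{\nu(z+y/z)}{\nu(z)}=e^{-y}.
\end{equation}
The convergence is uniform for $y$ bounded from below.

\subsection{A lemma on Laplace transforms}

The Laplace transform of a signed measure may change sign infinitely often. The next lemma, which is in the spirit of the Ahlfors--Heins theorem \cite{AH}, finds points near which it is almost constant.

\begin{Lemma}\label{l3}
Let $\eta$ be a finite signed measure whose support is a compact subset of $[0,\infty)$ containing $0$, and let $f(z)=\int e^{-\beta z}\eta(d\beta)$. Let $D\subset[0,\infty)$ be a set whose points are at mutual distances bounded away from zero, with $\liminf_{T\to\infty}\#(D\cap[T,2T])/T>0$. Then there are $x_k\in D$ and $\varepsilon_k>0$ such that $x_k\to\infty$, $\varepsilon_k\to0$, and
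\[
|f(x_k)|\ge e^{-\varepsilon_kx_k},\qquad
\left|\frac{f(x_k+y)}{f(x_k)}-1\right|\le e^{\varepsilon_k|y|}-1\quad\text{for real }|y|\le x_k/4 .
\]
\end{Lemma}

\pf We may assume that $|f|\le1$ in the half-plane $\Re z>0$. By the canonical factorization of bounded analytic functions \cite[Chapter II]{G}, its zeros $\zeta$ there, counted with multiplicity, satisfy $\sum\Re\zeta/(1+|\zeta|^2)<\infty$, and
\begin{equation}\label{fact}
\ln|f(z)|=\sum_\zeta\ln\left|\frac{z-\zeta}{z+\bar\zeta}\right|-a\Re z-\int\frac{\Re z}{|z-it|^2}\,\chi(dt),
\end{equation}
where $a\ge0$ and $\chi$ is a positive measure with $\int(1+t^2)^{-1}\chi(dt)<\infty$.

In fact $a=0$. Otherwise, let $f_0$ be the transform of the restriction of $\eta$ to $[0,a/2]$. The entire function $e^{az/2}f_0(z)$ is bounded in both half-planes, hence constant. So this restriction is concentrated at $a/2$, although $0$ is in the support of $\eta$.

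For $T=2,4,8,\dots$, let $I=[T/2,3T]$. Call a zero \emph{near} if its distance from $I$ is less than $T/4$, and let $k_T$ be the number of near zeros. They satisfy $\Re\zeta\ge T/4$ and $|\zeta|\le4T$, so $\sum_Tk_T/T<\infty$. Hence $k_T\ln T=o(T)$ along a subsequence, to which we restrict $T$.

Write $f=pf_1$, where $p(z)=\prod(z-\zeta)$ over the near zeros. On $I$, the function $f_1$ is real and does not vanish. For $x\in I$, the term of (\ref{fact}) that corresponds to any other zero, and its derivative, are bounded in absolute value by
\[
\frac{2x\Re\zeta}{|x-\zeta|^2}\quad\text{and}\quad\frac{2\Re\zeta}{|x-\zeta|^2},
\qquad\text{where }|x-\zeta|^2\ge\frac{T^2+|\zeta|^2}{200}.
\]
For the integral term, the corresponding bounds are $x\int(x^2+t^2)^{-1}\chi(dt)$ and $\int(x^2+t^2)^{-1}\chi(dt)$. The denominators $x+\bar\zeta$ of the near zeros contribute $O(k_T\ln T)$ and $O(k_T/T)$. By dominated convergence, uniformly on $I$,
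\begin{equation}\label{f1}
\ln|f_1|=o(T),\qquad f_1'/f_1=o(1).
\end{equation}

Remove from $D\cap[T,2T]$ the $O(k_T)$ points within distance $1$ of a near zero. The sum of $\sum_{\rm near}|x-\zeta|^{-1}$ over the remaining points $x$ is $O(k_T\ln T)=o(T)$. So one of them has $\sum_{\rm near}|x-\zeta|^{-1}=o(1)$. At this point $|p(x)|\ge1$ and
\[
\left|\frac{p(x+y)}{p(x)}-1\right|\le\prod_{\rm near}\left(1+\frac{|y|}{|x-\zeta|}\right)-1\le e^{o(1)|y|}-1 .
\]
Together with (\ref{f1}), this proves the lemma. \eop

\subsection{Partial limits of the maxima}\label{partial}

In this subsection and the next, $X_i=a_i+\sigma_i\xi_i$, where the $\xi_i$ have the common d.f.\ $e^{-\nu}$, and either $\nu=-\ln\Phi$ (the normal case) or $\nu(z)=e^{-z}$ (the Gumbel case). We assume that (\ref{sub}) holds or that the $X_i$ are centered normal. We also assume that the limiting d.f.\ $F$ exists and satisfies (\ref{hold}). The unit mass at $1$ is a power mixture, so we exclude it.

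For $\tau>0$ set
\[
n_j=\lfloor e^{\tau j}\rfloor,\quad M^{(j)}=M_{n_j},\quad V^{(j)}=V_{n_j},\quad
\bar\sigma_j=\max_{i\le n_j}\sigma_i,\quad g_l=F(e^{-\tau l}),
\]
and define $u_j$ by $V^{(j)}(u_j)=1$. Fix any $\tau$ so small that $g_2>0$. By (\ref{hold}), $g_l=O(e^{-\beta_0l})$ with $\beta_0=\varepsilon\tau$. By (\ref{hold}) and Lemma \ref{l2}, the limit law has no atoms in $[0,1)$. Hence, as $j\to\infty$,
\begin{equation}\label{neg}
P(M^{(j)}=M^{(j+l)})\to g_l\quad(l\ge1),\qquad \max_{i\le n_j}p_{i,n_{j+1}}\to0 .
\end{equation}

First we show that
\begin{equation}\label{slow}
u_{j+1}-u_j\le e^{o(j)}.
\end{equation}
In both cases $\nu$ is convex, and $\nu'\le-\lambda\nu$ on $\{\nu\le1\}$ for some $\lambda>0$. So the derivative of $V^{(j)}$ is at most $-\lambda V^{(j)}/\bar\sigma_j$ on $[u_j,\infty)$. Integrating to the right of $u_j$ and using convexity to the left, we get
\[
P(|M^{(j)}-u_j|\ge z)\le2e^{-\lambda z/\bar\sigma_j}.
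\]
Since $g_1>0$, it follows that $u_{j+1}-u_j=O(\bar\sigma_{j+1})$. Under (\ref{sub}), this gives (\ref{slow}).

In the centered case, put $x_j=u_j+C\bar\sigma_j$, with $C$ so large that $P(M^{(j+2)}\le x_j)\ge g_2/2$ for large $j$. A player $i\le n_{j+1}$ with $\sigma_i=\bar\sigma_{j+1}$ has
\[
p_{i,n_{j+2}}\ge\bigl(1-\Phi(x_j/\bar\sigma_{j+1})\bigr)g_2/2 .
\]
By (\ref{neg}), $u_j/\bar\sigma_{j+1}\to\infty$. Thus $u_{j+1}/u_j\to1$, and (\ref{slow}) holds again.

For $J\ge0$ and $s>0$, consider the sequence of pairs
\[
\omega(J,s)=\left(\frac{u_{J+j+1}-u_{J+j}}{s},\ \text{law of }\frac{M^{(J+j)}-u_{J+j}}{s}\right)_{j\ge0}.
\]
We view it as a point of a compact metrizable product space: the numbers lie in $[0,\infty]$, and the laws are taken on $[-\infty,\infty]$ with the weak topology. Let $\Omega$ consist of those limits $\omega=(d_j,\text{law of }Z_j)_{j\ge0}$ of such points, with $J\to\infty$ and $s$ varying arbitrarily, for which all $d_j\le1$. This set is compact, and the left shift $\Theta$ maps it continuously into itself.

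For $\omega\in\Omega$ put
\[
m_j=\sum_{i<j}d_i,\qquad N_j=m_j+Z_j,\qquad L_j(x)=-\ln P(N_j\le x),
\]
and let $\ell_j$ be the left endpoint of the law of $N_j$. Thus $N_j$ is the limit in law of $(M^{(J+j)}-u_J)/s$, and $L_j\le L_{j+1}$. Finally, set
\[
q_j(\beta)=Ee^{-\beta Z_j},\qquad b_j(\beta)=Ee^{-\beta N_j}=e^{-\beta m_j}q_j(\beta).
\]

\begin{Lemma}\label{l4}
Every $\omega\in\Omega$ has the following properties.
\begin{itemize}
\item[(a)] $Z_j$ is finite, $P(Z_j<0)\le e^{-1}\le P(Z_j\le0)$, and $P(N_j>m_{j+l})\le eg_l$.
\item[(b)] $L_j(x)=\int e^{-\beta x}\kappa_j(d\beta)$ for $x>\ell_j$, where $\kappa_j$ is a positive measure on $[\beta_0,\infty)$. Moreover, $P(Z_j\le-z)\le\exp\{-e^{\beta_0z}\}$ for $z>0$. In particular, for each $B>0$, we have $e^{-1}\le q_j\le C_B$ on $[0,B]$, uniformly in $j$ and $\omega$.
\item[(c)] For $j>i$,
\begin{equation}\label{id1}
0\le g_{j-i}-\int b_j\,d\kappa_i\le P(N_j\le\ell_i).
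\end{equation}
For fixed $i$ and $B>0$, as $j\to\infty$,
\begin{equation}\label{id2}
g_{j-i}=\int_{[0,B]}b_j\,d\kappa_i+O(e^{-Bm_j}).
\end{equation}
\end{itemize}
\end{Lemma}

\pf All limits are taken along a sequence $(J,s)$ defining $\omega$.

(a) The inequalities involving $e^{-1}$ follow from the definition of $u_j$. By independence,
\[
P(M^{(j)}=M^{(j+l)})\ge P(M^{(j)}>u_{j+l})P(M^{(j+l)}\le u_{j+l})=e^{-1}P(M^{(j)}>u_{j+l}).
\]
This gives the last inequality, and hence $P(Z_j>l)=O(e^{-\beta_0l})$. Now take $l$ with $eg_l<1/4$. Eventually $V^{(J+j)}(u_{J+j}+(l+1)s)\le1/2$, and by convexity $V^{(J+j)}(u_{J+j}-zs)\ge1+z/(2l+2)$ for $z>0$. So $Z_j>-\infty$.

(b) The convex functions $V^{(J+j)}(u_J+sx)$ converge to $L_j(x)$ on $(\ell_j,\infty)$. In the Gumbel case they are completely monotone, so $L_j$ is too.

In the normal case, fix $x>\ell_j$ and put $z_i=(u_J+sx-a_i)/\sigma_i$ for $i\le n_{J+j}$. We claim that $\min_iz_i\to\infty$. Suppose instead that $z_i$ is bounded above for some $i=i(J)$ along a subsequence. For $x'\in(\ell_j,x)$, the quantity
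\[
\nu\bigl(z_i-(x-x')s/\sigma_i\bigr)\le V^{(J+j)}(u_J+sx')
\]
is bounded, so $s/\sigma_i$ is bounded. Then for a fixed $x''>\max(x,m_{j+1})$, eventually
\[
p_{i,n_{J+j+1}}\ge e^{-1}P(X_i>u_J+sx''),
\]
and the right-hand side stays away from zero. This contradicts (\ref{neg}). Now (\ref{mills}) gives, for $y\ge0$,
\[
V^{(J+j)}(u_J+s(x+y))=\sum_i\nu(z_i)e^{-yz_is/\sigma_i}+o(1),
\]
so $L_j$ is again completely monotone.

Bernstein's theorem \cite[XIII.4]{F} yields $\kappa_j$. Since $L_j(x)=O(e^{-\beta_0x})$ as $x\to\infty$, it has no mass below $\beta_0$. As $L_j\ge1$ to the left of $m_j$, this implies $L_j(m_j-z)\ge e^{\beta_0z}$.

(c) Inequality (\ref{id1}) is (\ref{untr}). For (\ref{id2}), use (\ref{tr}) with a fixed $x>\ell_i$. We have $P(N_j\le x)\le e^{Bx}b_j(B)$, and for all real $y$,
\[
\Bigl|L_i(y\vee x)-\int_{[0,B]}e^{-\beta y}\kappa_i(d\beta)\Bigr|\le Ce^{-By}.
\]
It remains to note that $b_j(B)\le C_Be^{-Bm_j}$. \eop

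\begin{Lemma}\label{l5}
There is $\omega\in\Omega$ such that $d_0>0$, $\kappa_1\ne0$, $m_j/j\to\bar d>0$, and for every neighborhood $U$ of $\omega$, the set $\{j:\Theta^j\omega\in U\}$ contains a set with positive asymptotic density.
\end{Lemma}

\pf Note first that $d_0>0$ implies $\kappa_1\ne0$. Otherwise $\kappa_0=\kappa_1=0$, so $N_0$ and $N_1$ are constants. By (a) they equal $0$ and $d_0$, and (\ref{id1}) gives $g_1=0$.

By (\ref{slow}), for each $k$ some $J\ge k$ maximizes $(u_{j+1}-u_j)e^{-j/k}$ over $j\ge k$. Take $s=u_{J+1}-u_J$. As $k\to\infty$, any limit point $\omega'$ of $\omega(J,s)$ lies in $\Omega$ and has $d_0=1$. For this point, $\kappa_1\neq0$ gives $P(N_1>x)\ge C^{-1}e^{-Bx}$ for $x\ge0$, with some $B,C>0$. Comparing with (a), we find $\liminf m_l/l\ge\beta_0/B$.

Hence a weak limit of the empirical measures of the orbit $(\Theta^j\omega')$ is an invariant probability on $\Omega$ under which $d_0$ has positive mean. Some ergodic component has the same property. Apply Birkhoff's theorem \cite{Wa} to $d_0$ and to the indicators of a countable base of open sets. Almost every $\omega$ with $d_0>0$ is as required. \eop

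\subsection{Proof of Theorem \ref{t2}(A)}\label{rigid}

Take $\omega$ from Lemma \ref{l5}, and put
\[
R_j(\beta)=\frac{b_{j+1}(\beta)}{b_j(\beta)}=e^{-\beta d_j}\frac{q_{j+1}(\beta)}{q_j(\beta)},\qquad
S=\{\beta>0:R_j(\beta)=R_0(\beta)\text{ for all }j\}.
\]
By Lemma \ref{l4}(b), the $R_j$ are real analytic on $(0,\infty)$. Each of their derivatives is bounded on compact sets uniformly in $j$, and its value at a given point depends continuously on $\omega$. The main step is to show that
\begin{equation}\label{claim}
\kappa_i\text{ is concentrated on }S\text{ for every }i\ge1 .
\end{equation}

\emph{Step 1: isolating a Taylor coefficient.}
Suppose (\ref{claim}) fails for some $i$. Let $\beta_*\ge\beta_0$ be the smallest point in the support of the restriction of $\kappa_i$ to the complement of $S$, and let $B=\beta_*+1$. The functions $R_j$ do not all coincide. So, by analyticity, there is a least $k\ge0$ for which the bounded sequence
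\[
w_j=R_j^{(k)}(\beta_*)/k!
\]
is not constant. Let $\Pi$ be the common sum of the Taylor terms of degree less than $k$. Uniformly in $j$ and $\beta\in[\beta_*,B]$,
\begin{equation}\label{taylor}
R_j(\beta)-\Pi(\beta)=(\beta-\beta_*)^k\bigl(w_j+O(\beta-\beta_*)\bigr).
\end{equation}
On $[0,B]$ define the finite measures
\[
\mu=(\beta-\beta_*)^k\,{\bf 1}_{S^c}\,\kappa_i,\qquad
\eta=\kappa_{i-1}-(R_0{\bf 1}_S+\Pi{\bf 1}_{S^c})\,\kappa_i .
\]
The measure $\mu$ is positive, and the smallest point of its support is $\beta_*$. (If $k\ge1$, then $\beta_*\in S$, so the factor $(\beta-\beta_*)^k$ removes no atom.) Put
\[
f_*(x)=\int e^{-(\beta-\beta_*)x}\mu(d\beta),
\]
so that $f_*(x)=e^{o(x)}$ as $x\to\infty$. After normalization, the measures $b_j\mu$ concentrate at $\beta_*$ as $j\to\infty$. The $q_j$ are equicontinuous on $[\beta_*,B]$, so for every fixed $l\ge0$,
\begin{equation}\label{mu}
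\int b_{j+l}\,d\mu\sim b_{j+l}(\beta_*)f_*(m_j).
\end{equation}

Apply (\ref{id2}) to the pairs $(i-1,j)$ and $(i,j+1)$. The left-hand sides are equal, and therefore
\[
\int b_j\,d\eta=\int_{[0,B]\setminus S}b_j(R_j-\Pi)\,d\kappa_i+O(e^{-Bm_j}).
\]
By (\ref{taylor}) and (\ref{mu}),
\begin{equation}\label{ratio}
\frac{\int b_j\,d\eta}{\int b_j\,d\mu}=w_j+o(1).
\end{equation}

\emph{Step 2: the coefficient cannot keep changing.}
Choose $l_0$ with $w_{l_0+1}\ne w_{l_0}$. By Lemma \ref{l5}, there is a set $\mathcal J$ of positive density such that
\begin{equation}\label{rec}
d_j>d_0/2,\qquad |w_{j+l_0+1}-w_{j+l_0}|>|w_{l_0+1}-w_{l_0}|/2\qquad(j\in\mathcal J).
\end{equation}
In particular $\eta\ne0$, by (\ref{ratio}). Let $\beta'\ge\beta_0$ be the smallest point of its support, and let $f(x)=\int e^{-(\beta-\beta')x}\eta(d\beta)$. By (\ref{rec}) and $m_j\sim\bar dj$, the set $D=\{m_j:j\in\mathcal J\}$ satisfies the conditions of Lemma \ref{l3}. Let $j\to\infty$ through the indices in $\mathcal J$ given by that lemma.

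For fixed $l$, write
\[
\int b_{j+l}\,d\eta=b_{j+l}(\beta')\,Ef(m_j+Y),
\]
where the law of $Y$ is that of $N_{j+l}-m_j$, weighted by $e^{-\beta'y}$ and normalized. By Lemma \ref{l4}(b), $Ee^{-\beta Y}$ is bounded in $j$ for each $\beta\ge-\beta'$. In particular, $Ee^{\beta'|Y|}$ is bounded. Lemma \ref{l3} therefore gives
\[
E\bigl[\,|f(m_j+Y)/f(m_j)-1|\,;\ |Y|\le m_j/4\bigr]\to0 .
\]
Also $|f(m_j+Y)|\le C(1+e^{-BY})$. By the Cauchy--Schwarz inequality, the contribution of $\{|Y|>m_j/4\}$ to $Ef(m_j+Y)$ is $O(e^{-\beta'm_j/8})=o(|f(m_j)|)$. Thus $Ef(m_j+Y)\sim f(m_j)$, and (\ref{mu}), (\ref{ratio}) give
\[
w_{j+l}+o(1)=(1+o(1))\,\frac{b_{j+l}(\beta')}{b_{j+l}(\beta_*)}\cdot\frac{f(m_j)}{f_*(m_j)} .
\]
The right-hand side has absolute value $\exp\{(\beta_*-\beta'+o(1))m_j\}$. Since the $w_j$ are bounded, $\beta'\ge\beta_*$. If $\beta'>\beta_*$, then $w_{j+l}\to0$. If $\beta'=\beta_*$, then $w_{j+l}=f(m_j)/f_*(m_j)+o(1)$ for every fixed $l$. Both cases contradict (\ref{rec}), and (\ref{claim}) is proved.

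\emph{Step 3: the mixture.}
For $\beta\in S$ we have $b_j(\beta)=b_0(\beta)R_0(\beta)^j$, whence $R_0(\beta)=e^{-\bar d\beta}$. By (\ref{id1}) and (\ref{claim}), for $i,l\ge1$,
\begin{equation}\label{fin}
0\le g_l-\int e^{-\bar d\beta l}\,b_i(\beta)\,\kappa_i(d\beta)\le P(N_{i+1}\le\ell_i).
\end{equation}
The infimum of the right-hand side over $i\ge1$ is zero. Indeed, either $\ell_{i+1}>\ell_i$ for some $i\geq1$, or all these endpoints coincide, while $N_i\to\infty$ in probability.

The images of $e^{-\bar d\beta}b_i(\beta)\kappa_i(d\beta)$ under $\beta\mapsto\rho=\bar d\beta/\tau$ have mass at most $1$. Taking a weak limit on $[0,\infty]$, we obtain a measure $\pi_\tau$ of mass at most $1$ with
\[
F(e^{-\tau l})=\int e^{-\rho\tau(l-1)}\pi_\tau(d\rho),\qquad l\ge2 .
\]
This holds for every small $\tau$. Let $\tau\to0$ along a sequence for which $\pi_\tau$ converges weakly, and let $\tau l\to-\ln x$. By Lemma \ref{l2}, we get (\ref{mix}) with a measure of mass at most $1$. Any missing mass may be placed at $\rho=\infty$. \eop

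\subsection{Proof of Theorem \ref{t1}(A)}

\emph{Removing the $\delta_i$'s.} Let $V_k^0(y)=\sum_{i\le k}c_ie^{-\gamma_iy}$, and define $y_n(v)$ by $V_n^0(y_n(v))=v$. The derivative of $-\ln V_k^0$ lies between $\gamma_-=\min\Gamma$ and $\gamma_+=\max\Gamma$. For fixed $v>0$, (\ref{c2}) implies $x_n(v)\to\infty$. Then (\ref{c1}) gives $-\ln r(x_n(v))=y_n(v)+o(1)$, and so
\[
\max_{k\le n}|V_k(x_n(v))-V_k^0(y_n(v))|\to0 .
\]
This maximum is at most $v$. By (\ref{basic}) and dominated convergence, the Gumbel r.v.'s with $\nu_i(y)=c_ie^{-\gamma_iy}$ have the same limiting d.f. We work with them from now on. They satisfy (\ref{sub}), since $\sigma_i=1/\gamma_i$.

\emph{Condition (\ref{hold}).} Suppose the limit is not a unit mass at $0$ or $1$. Use the notation of Section \ref{partial}, for the moment with a $\tau$ such that $g_1<1$. We have $P(M^{(j)}\le u_j-z)\le\exp\{-e^{\gamma_-z}\}$ for $z>0$. Any sum $W$ of $\nu_i$'s satisfies $W(u_j+z)\le W(u_j)(1+e^{-\gamma_+z})$ for all $z$. Hence
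\[
EW(M^{(j)})\le CW(u_j).
\]
By (\ref{basic}), applied at time $n_{j+1}$ with $W=V^{(j+1)}-V^{(j)}$,
\[
1-g_1-o(1)\le C\bigl(1-V^{(j)}(u_{j+1})\bigr)\le C\gamma_+(u_{j+1}-u_j).
\]
So $u_{j+1}-u_j\ge d$ for some $d>0$ and all large $j$. Taking $W=V^{(j)}$ at time $n_{j+l}$, we obtain $g_l\le Ce^{-\gamma_-dl}$, which implies (\ref{hold}). Sections \ref{partial} and \ref{rigid} now apply, with small $\tau$, and $F$ has the form (\ref{mix}).

\emph{The support of $\pi$.} Along a sequence defining the point $\omega$ of Lemma \ref{l5},
\[
V^{(J+1)}(u_{J+1}+sz)=\int_\Gamma e^{-s\gamma z}\,\vartheta_J(d\gamma)
\]
for some probabilities $\vartheta_J$. No subsequence has $s\to0$, because $Z_1$ is finite. None has $s\to\infty$, because $\kappa_1\ne0$. Passing to a subsequence with $s\to s_*\in(0,\infty)$ and $\vartheta_J$ convergent, we see that $\ell_1=-\infty$ and that $\kappa_1$ is supported on $s_*\Gamma$.

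Thus the right-hand side of (\ref{fin}) vanishes for $i=1$, and $\int b_1\,d\kappa_1=EL_1(N_1)=1$. A law on $[0,1]$ is determined by its moments. Applying this to the law of $e^{-\tau\rho}$, we conclude that $\pi$ is the image of $b_1\kappa_1$ under $\beta\mapsto\bar d\beta/\tau$. So $\pi(c\Gamma)=1$ with $c=\bar ds_*/\tau$. \eop

\subsection{Proofs of Theorems \ref{t1}(B) and \ref{t2}(B)}

We need groups of players that win with prescribed probabilities. For finitely many groups, the winning probabilities have the form found in \cite[Theorem 2]{ZMM}. Solving for the group sizes is analogous to the inversion of market shares in discrete choice models \cite{B}.

\begin{Lemma}\label{l6}
Let $\varepsilon>0$, and let $\pi_k$ be finitely supported probabilities on $[\varepsilon,\infty)$ converging weakly to $\pi$ on $[\varepsilon,\infty]$. There are probabilities $\kappa_k$ on the supports of the $\pi_k$ with the following properties. Put $H_k(y)=\int e^{-\beta y}\kappa_k(d\beta)$. Along a subsequence, the d.f.'s $e^{-H_k}$ converge weakly to the d.f.\ $e^{-H}$ of a finite r.v.\ $N$, with left endpoint $\ell$, and
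\begin{equation}\label{target}
EH(N+u)=\int e^{-\rho u}\pi(d\rho),\qquad u>0 .
\end{equation}
Moreover, $H$ is smooth on $(\ell,\infty)$, $H_k'\to H'$ locally uniformly there, and $-H_k'\to\infty$ on $(-\infty,\ell)$.
\end{Lemma}

\pf For a probability $\kappa$ on the support of $\pi_k$, let $H_\kappa$ be its Laplace transform, let $N_\kappa$ have the d.f.\ $e^{-H_\kappa}$, and put $b_\kappa(\beta)=Ee^{-\beta N_\kappa}$. We have $H_\kappa(y)\le e^{-\varepsilon y}$ for $y\ge0$, and the reverse inequality for $y\le0$. So all these r.v.'s form a tight family, and $b_\kappa(\beta)$ is positive, finite and continuous in $\kappa$.

By Brouwer's theorem, the map sending $\kappa$ to the normalized measure $\pi_k/b_\kappa$ has a fixed point $\kappa_k$. Since $\int b_\kappa\,d\kappa=EH_\kappa(N_\kappa)=1$, we get $b_{\kappa_k}\kappa_k=\pi_k$. Hence
\[
EH_k(N_{\kappa_k}+u)=\int e^{-\rho u}\pi_k(d\rho).
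\]
Choose a weakly convergent subsequence. The limit $H$ is completely monotone on $(\ell,\infty)$. The statements on derivatives follow from convexity and from $-H_k'\ge\varepsilon H_k$.

Finally, the left-hand side of the last display equals $P(U_k>W_k)$, where $U_k$ and $W_k$ are independent with d.f.'s $e^{-H_k(y+u)}$ and $e^{H_k(y+u)-H_k(y)}$. Since $P(N\le\ell-u)=0$, (\ref{untr}) gives (\ref{target}). \eop

By (\ref{untr}) and (\ref{target}), a sequence has the limiting d.f.\ (\ref{mix}) as soon as, for some increasing homeomorphism $\psi$ of the line,
\begin{equation}\label{goal}
V_{\lfloor ne^{-u}\rfloor}\bigl(\psi(\ln n+y)\bigr)\to H(y+u)\qquad(u\ge0,\ y+u\ne\ell).
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{t1}(B).}
As in \cite{DR1}, the two unit masses arise from equal $\gamma_i$'s with $c_i=1/i$ and $c_i=2^i$.

If $\pi(c\Gamma)=1$, take the $\pi_k$ on $c\Gamma$. Then $H$ is the Laplace transform of a probability $\kappa$ on $c\Gamma$. Choose $\beta_i\in c\Gamma$ whose empirical distributions converge to $\kappa$, and set $\gamma_i=\beta_i/c$, $c_i=\beta_ii^{\beta_i-1}$. Replacing $X_i$ by $-c^{-1}\ln r(X_i)$ almost surely does not change $A_n$, and gives $\nu_i(y)=c_ie^{-\beta_iy}$. Then
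\[
V_{\lfloor nx\rfloor}(\ln n+y)=\frac1n\sum_{i\le nx}\beta_i\Bigl(\frac in\Bigr)^{\beta_i-1}e^{-\beta_iy}\to\int x^\beta e^{-\beta y}\kappa(d\beta).
\]
Indeed, the empirical law of $(i/n,\beta_i)$, $i\le n$, tends to the product of Lebesgue measure and $\kappa$, and the terms with $i\le tn$ contribute $O(t^{c\gamma_-})$. This is (\ref{goal}) with $\psi(t)=t$. \eop

\noindent{\bf Proof of Theorem \ref{t2}(B).}
By (\ref{hold}), $\pi$ is concentrated on $[\varepsilon,\infty]$. Apply Lemma \ref{l6} and renumber the subsequence. For $t\ge1$ and $\beta\ge\varepsilon$, define $\psi$ and a normal player of \emph{type} $(t,\beta)$ by
\[
\begin{array}{llll}
\text{unit variances:}&\psi(t)=\frac43t^{3/4},& a=\psi(t)-\beta t^{1/4},&\sigma=1;\\[4pt]
\text{zero means:}&\psi(t)=e^{2\sqrt t},& a=0,&\sigma=\psi(t)\beta^{-1/2}t^{-1/4}.
\end{array}
\]
Extend $\psi$ to an increasing homeomorphism of the line, and put $z(y)=(\psi(t+y)-a)/\sigma$. In both cases, for fixed $\beta$, $z(0)$ is a constant multiple of $t^{1/4}$, and
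\[
z(0)\bigl(z(y)-z(0)\bigr)\to\beta y\quad\text{as }t\to\infty,
\]
locally uniformly in $y$. Also, for $t,y\ge1$,
\[
z(0)\bigl(z(y)-z(0)\bigr)\ge\beta y\sqrt{t/(t+y)}\ge\beta\sqrt{y/2}.
\]

Let $t_j=\sqrt j$ and $\Delta_j=t_{j+1}-t_j$. Block $j$ consists of the indices $e^{t_j}<i\le e^{t_{j+1}}$. For each atom $\beta$ of $\kappa_k$, place in this block
\[
\bigl\lfloor\Delta_j\,\beta\,\kappa_k\{\beta\}/\nu(z(0))\bigr\rfloor
\]
players of type $(t_j,\beta)$. Denote by $\Delta_jh_j(y)$ the sum of $\nu_i(\psi(t_j+y))$ over all players so placed.

For fixed $k$, each of these numbers is $\exp\{(C_\beta+o(1))\sqrt{t_j}\}$ with $C_\beta>0$. So it tends to infinity, and it is negligible compared with the size of the block, which is asymptotic to $\Delta_je^{t_j}$. Now let $k=k(j)\to\infty$ slowly enough. Then the players fit into all blocks with large $j$, and by (\ref{mills}),
\begin{equation}\label{hj}
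\frac{h_j(y)}{-H_{k(j)}'(y)}\to1\ \text{ locally uniformly},\qquad h_j(y)\le Ce^{-\varepsilon\sqrt y/2}\quad(y\ge1).
\end{equation}

To every unused index $i$, including those of the initial blocks, assign $a_i=-i$, $\sigma_i=1$ in the first construction, and $a_i=0$, $\sigma_i=1/i$ in the second. The sum of $\nu_i(x)$ over all these indices tends to zero as $x\to\infty$.

Put $t=\ln n$. Up to $o(1)$, the left-hand side of (\ref{goal}) lies between the sums of $\Delta_jh_j(t+y-t_j)$ over $t_{j+1}\le t-u$ and over $t_j\le t-u$. These are Riemann sums, and $\Delta_j\to0$. By (\ref{hj}) and Lemma \ref{l6}, they tend to $-\int_{y+u}^\infty H'=H(y+u)$ if $y+u>\ell$, and to infinity if $y+u<\ell$. This proves (\ref{goal}). \eop

\section{On the growth of variances (condition (\ref{sub}))}\label{growth}

We first illustrate the theorems, and then show that (\ref{sub}) is the exact boundary on the power scale.

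\medskip\noindent{\bf EXAMPLES.}
\begin{enumerate}
\item Let $\nu_i(x)=2/x$ for odd $i$ and $\nu_i(x)=4i/x^2$ for even $i$. Then $V_{\lfloor nx\rfloor}(ny)\to x/y+x^2/y^2$, and Lemma \ref{l1} gives
\[
F(x)=\alpha x+(1-\alpha)x^2,\qquad\alpha=\int_0^\infty e^{-v-v^2}dv .
\]
\item The Taylor coefficients of $\arcsin$ are non-negative, so the arcsine law is a power mixture satisfying (\ref{hold}). It is therefore the limit of $A_n/n$ for some independent normal r.v.'s with unit variances.
\item By Corollary \ref{cor}, no choice of means gives the limiting d.f.\ $(4x-x^2)/3$ for independent normal r.v.'s with bounded variances. \hfill$\square$
\end{enumerate}

Set
\[
\Lambda(y)=\int_y^\infty\frac{e^{-v}}v\,dv,\qquad
\Psi(x)=\int_0^\infty e^{-\Lambda(y)-y/x}\,\frac{dy}y,\quad0<x\le1 .
\]

\begin{Theorem}\label{t3}
Let $\theta>0$.

{\bf (A)} $\Psi$ is a d.f.\ on $[0,1]$ with a bounded, strictly decreasing density. The d.f.\ $\Psi(x^\theta)$ satisfies (\ref{hold}) and is not a power mixture.

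{\bf (B)} $\Psi(x^\theta)$ is the limiting d.f.\ for a sequence of independent normal r.v.'s with $\ln\sigma_i/\ln i\to\theta$. It is also the limiting d.f.\ for $\nu_i=c_ir^{\gamma_i}$ with $c_i=\theta/i$ and $\gamma_i=i^{-\theta}$.
\end{Theorem}

\pf {\bf (A)} We have $\Psi(0+)=0$ and $\Psi(1)=1$. The function $\varphi(y)=e^{-\Lambda(y)}/y$ has logarithmic derivative $(e^{-y}-1)/y$, so it is bounded and strictly decreasing. Hence so is
\[
\Psi'(x)=\int_0^\infty\varphi(xv)\,ve^{-v}dv .
\]
If $\Psi(x^\theta)$ were a power mixture, then $\Psi$ would be one too. It would then be convex, as in the proof of Corollary \ref{cor}.

{\bf (B)} Let $\nu=-\ln\Phi$. When $\theta/i<\ln2$, define $z_i>0$ by $\nu(z_i)=\theta/i$, and put
\[
\sigma_i=i^\theta z_i,\qquad a_i=-i^\theta z_i^2 .
\]
Let the finitely many other $X_i$'s be standard normal. Since $z_i\sim\sqrt{2\ln i}$, we have $\ln\sigma_i/\ln i\to\theta$. For $y>0$ and $\theta/i<\ln 2$,
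\[
\nu_i(n^\theta y)=\nu\bigl(z_i+y(n/i)^\theta/z_i\bigr).
\]
By (\ref{mills}) and dominated convergence, for $0<x\le1$,
\begin{equation}\label{last}
V_{\lfloor nx\rfloor}(n^\theta y)\to\int_0^x\frac\theta v\exp\{-yv^{-\theta}\}\,dv=\Lambda(yx^{-\theta}).
\end{equation}
As $\Lambda(0+)=\infty$, the limit $N$ of $M_n/n^\theta$ is positive, with d.f.\ $e^{-\Lambda}$. By (\ref{untr}) and Fubini's theorem, for $0<x<1$,
\[
P(A_n\le nx)\to E\Lambda(Nx^{-\theta})=\Psi(x^\theta).
\]
For the second sequence, pass to $-\ln r(X_i)$. Then $\nu_i(y)=(\theta/i)\exp\{-yi^{-\theta}\}$, and (\ref{last}) holds again. \eop

\section{Concluding Remarks}

\begin{enumerate}
\item Sections \ref{partial} and \ref{rigid} also cover $\nu_i=c_ir^{\gamma_i}$ with exponents that do not stay in a compact set. If $\liminf\ln\gamma_i/\ln i\ge0$, then every limiting d.f.\ satisfying (\ref{hold}) is a power mixture. By Theorem \ref{t3}, the $0$ here cannot be replaced by a negative number.

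\item Theorem \ref{t1} needs no assumption on the limit law. We do not know whether (\ref{hold}) can be dropped from Theorem \ref{t2}(A). Its main role is to keep the measures $\kappa_j$ away from $\beta=0$, where the functions $R_j$ need not be analytic.

\item In the construction for Theorem \ref{t2}(B), the players with a real chance of winning form a sparse set, and the parameters are not monotone in $i$. We have not determined which mixtures remain possible for monotone means or variances.
\end{enumerate}

\end{document}
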